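# Funnel Bandits with Reorderable Stages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a funnel bandit, a user converts by passing $L$ stages, and the agent sees the outcome of each stage when it ends. If the stages last $d_1,\dots,d_L$ rounds, the worst-case regret grows linearly with the total delay $W=\|d\|_1$. We ask what changes when the agent chooses the order of the stages. With $K\le W^{1/4}$ arms and arbitrary dependence between the stages, we show that the minimax $n$-round regret is
$$\Theta\Big(\min\Big\{n,\ \sqrt{Kn}+\|d\|_2+\frac{W}{\log W}\Big\}\Big).$$
So when no stage dominates, a near-optimal arm can be learned long before anyone converts. The same rate holds without reordering if the stages are exchangeable and equally long. For funnels with many short stages and gaps of at most $W^{-a}$, where $0<a<1/2$, we also find the exact asymptotic constant. Reordering multiplies the minimax regret of the first $W$ rounds by $2\sin(\pi a)/(1+\sin(\pi a))$.

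## 1 INTRODUCTION

In a *bandit with delayed feedback* [10, 11], an agent keeps pulling arms while its earlier rewards are pending. The *funnel bandit* of Potluru, Kveton, Shah, and Veloso [17] adds structure to this wait. The reward is a conjunction of stage outcomes, and a failed stage is reported when it ends. Their algorithm `FunUCB` discards an arm early if its survival probability at some stage is below the final conversion probability of the best arm. This cannot help in the worst case, where the arms differ only in the last stage.

Often, however, the agent decides which stage is last. Consider an applicant who must clear an identity check, a credit check, and a series of document reviews, one at a time. Their order does not affect who is approved, but it does affect what the agent knows at each moment. *How much of the cost of delay can be removed by choosing the order?*

The difficulty is that the stages may be dependent. Different orders quickly reveal the pass rate of every stage, but these rates do not determine the probability of passing all of them. Our answer has three parts:

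- The minimax cost of delay falls from $W$ to $\|d\|_2+W/\log W$, with no assumption on the joint law of the stages. The upper and lower bounds match up to universal constants (Theorems 2 and 5).
- In the fixed-order model of [17], exchangeable stages of equal length reduce this cost by a factor of order $\min\{\sqrt L,\log W\}$ (Corollary 6).
- For polynomially small gaps and many short stages, we determine the limiting fraction of the cost that remains. One algorithm attains it for all gap exponents (Theorem 9).

## 2 SETTING

There are $K\ge2$ arms and $L$ stages. Stage $j$ has a known integer duration $d_j\ge1$. We write $d(S)=\sum_{j\in S}d_j$ and $W=d([L])$. Arm $i$ is an unknown and arbitrary distribution $P_i$ on $\{0,1\}^L$.

In round $t\in[n]$, the agent chooses an arm $I_t$ and an order $\sigma_t$ of the stages. A fresh vector $Z_t\sim P_{I_t}$ is then drawn, and user $t$ passes stage $j$ if $Z_{t,j}=1$. In particular, the law of $Z_t$ does not depend on the order. For each prefix $S$ of $\sigma_t$, the agent observes
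$$Y_t(S)=\prod_{j\in S}Z_{t,j}$$
at the end of round $t+d(S)$. Thus nothing is learned about the stages after the first failure. When the order is fixed, this is the model of [17] with $w_j=d_1+\dots+d_j$.

Let $\mu_i=P_i(\mathbf 1)$ be the conversion probability of arm $i$, and let $\Delta_i=\max_{i'}\mu_{i'}-\mu_i$ be its gap. The regret is
$$R(n)=\mathbb E\Big[\sum_{t=1}^n\Delta_{I_t}\Big].$$
The minimax regret $R^*(n)$ is its infimum over agents of the supremum over $P_1,\dots,P_K$, for given $n$, $K$, and $d$. Logarithms are natural unless a base is shown.

## 3 REORDERING ALGORITHMS

Both algorithms extrapolate from short prefixes to the whole funnel. The first attains the minimax rate and the second attains the exact constant.

### 3.1 FunWalk

`FunWalk` is built on a *probe*, which uses one user to estimate the conversion probability within $h$ rounds. A probe has a budget $h$ and an integer degree $k\ge2$. It is constructed in three steps.

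First, we group the stages into blocks. Let $u=h/k$. Each stage with $d_j\ge u$ is its own block. The other stages are added to a block until its duration reaches $u$, and then a new block is started. Block $A$ is given the length $\ell_A=\lceil d(A)/u\rceil$. Let $V=\sum_A\ell_A^2$.

Second, we draw the order from a random walk. Form a tree with a center and one leg per block. The leg of $A$ is a path of $\ell_A$ edges, each of weight $\ell_A$, and its far end is the *tip* of $A$. The total edge weight is $V$. Let $x_0,\dots,x_k$ be the walk that picks incident edges in proportion to their weights, started from its stationary distribution. Set $S_0=\emptyset$. For $s\ge1$, let $S_s$ be the union of the blocks whose tips appear among $x_0,\dots,x_s$. These sets are nested, and the user receives any order that has all of them as prefixes.

Third, we combine the feedback. Let $T_k$ be the Chebyshev polynomial of degree $k$ and let $\theta=1-1/(4V)$. The probe returns
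$$X=\sum_{s=0}^k q_s\,Y(S_s),\qquad\text{where}\quad q(x)=\sum_{s=0}^kq_sx^s=\frac{T_k(x/\theta)}{T_k(1/\theta)}. \tag{1}$$

Algorithm 1 sends probes with doubling budgets and follows the latest estimates to arrive. It then hands over to `MOSS`, whose $n$-round regret without delay is at most $49\sqrt{Kn}$ for rewards in $[0,1]$ [2]. Its parameters are
$$m=\lceil W^{2/3}\rceil,\quad k=\max\{2,\lfloor\tfrac16\log W\rfloor\},\quad D=\|d\|_2+\frac Wk,\quad h_r=\min\{2^rD,W\}.$$
Let $N$ be the least $r\ge0$ with $h_r=W$, and let $n_0=(N+1)Km$. Orders that are not specified are arbitrary.

> **Algorithm 1** `FunWalk` (stops after round $n$)
>
> 1. **Probe.** Pull each arm $i$ exactly $m$ times for each level $r=0,\dots,N$. For $r<N$, use independent probes with budget $h_r$ and degree $k$. For $r=N$, use $X=Y([L])$. Let $\hat\mu_{i,r}$ be the average output and $J_r\in\arg\max_i\hat\mu_{i,r}$.
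> 2. **Follow.** In rounds $t=n_0+1,\dots,n_0+W$, pull $J_r$ for the largest $r$ with $n_0+h_r<t$. If there is none, pull arm 1.
> 3. **Hand over.** Simulate `MOSS` with horizon $n$, answering its requests from one initially empty queue per arm. When it requests an arm whose queue is empty and has been refilled $e$ times, pull that arm $2^e$ times. Then pull $J_N$ for $W$ rounds, and put the $2^e$ conversion outcomes in the queue.

### 3.2 FunShuffle

`FunShuffle` is designed for the first $W$ rounds, during which no conversion is observed. User $t$ receives independent uniform keys $U_{t,j}\in[0,1]$ and takes the stages in increasing order of their keys. Then $S_t(p)=\{j:U_{t,j}\le p\}$ is a prefix for every $p$.

Let $B$ be the number of zeros in a draw from $P_i$, and let $G_i(z)=\mathbb E[z^B]$. For a user of arm $i$,
$$\mathbb E[Y_t(S_t(p))]=G_i(1-p),\qquad \mu_i=G_i(0). \tag{2}$$
So early feedback describes $G_i$ near $1$, and we need its value at $0$. Let $\mathcal G$ be the set of polynomials of degree at most $L$ whose coefficients are nonnegative and sum to one.

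> **Algorithm 2** `FunShuffle`, with $m=\lceil W/\log W\rceil$ and $\delta=\sqrt{(\log W)/m}$
>
> 1. **Probe.** Pull each arm $m$ times with random keys. Let $\hat g_i(p)$ be the average of $Y_t(S_t(p))$ over these pulls of arm $i$.
> 2. **Extrapolate.** In round $t>Km$, call $p$ *ready* if $t'+d(S_{t'}(p))<t$ for all $t'\le Km$. Compute the intervals
> $$C_{i,t}=\{G(0):G\in\mathcal G,\ |G(1-p)-\hat g_i(p)|\le\delta\text{ for all ready }p\}.$$
> 3. **Pull.** Choose uniformly among the *plausible* arms, which are those with $\max C_{i,t}\ge\max_{i'}\min C_{i',t}$. If some interval is empty, all arms are plausible.

## 4 ANALYSIS

We first determine the minimax rate and then the exact constant. Implied constants are universal in Sections 4.1 to 4.3.

### 4.1 FunWalk Analysis

The main step is to control the duration, range, and bias of a probe simultaneously.

**Lemma 1.** *Let $k\ge2$, $\|d\|_2\le h\le W$, and $D=\|d\|_2+W/k$. The probe satisfies $d(S_k)\le h$ and $|X|\le4^k$. Moreover, for every $z\in\{0,1\}^L$,*
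$$\Big|\mathbb E[X\mid Z=z]-\prod_{j=1}^Lz_j\Big|\le2\exp\Big(-\sqrt{\frac h{10D}}\Big).$$

*Proof.* We start with the duration. If the walk visits at most one tip, then $d(S_k)\le\max\{\max_jd_j,2u\}\le h$. If it visits several, it crosses every edge in the leg of every visited tip. These legs then have total length at most $k$, so $d(S_k)\le uk=h$.

Next, the recurrence $T_{k+1}=2xT_k-T_{k-1}$ shows that the absolute coefficients of $T_k$ sum to at most $3^k$. Since $1/\theta\le4/3$ and $T_k(1/\theta)\ge1$, we get $|X|\le\sum_s|q_s|\le4^k$.

Now we bound the bias. If $z=\mathbf 1$, then $X=q(1)=1$. Otherwise, call a tip *dead* if its block contains a stage with $z_j=0$. At least one tip is dead.

Let $\Gamma$ be the transition matrix of the walk. It is self-adjoint for the inner product weighted by the stationary distribution, which we use below. Let $\Pi$ be the projection that sets a function to zero on the dead tips, and let $M=\Pi\Gamma\Pi$. For $s\ge1$, we have $Y(S_s)=1$ exactly when $x_0,\dots,x_s$ avoid the dead tips. Hence $\mathbb E[Y(S_s)\mid Z=z]=\langle\mathbf 1,M^s\mathbf 1\rangle$, and this also holds for $s=0$. By (1),
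$$\mathbb E[X\mid Z=z]=\langle\mathbf 1,q(M)\mathbf 1\rangle. \tag{3}$$

We claim that $\|M\|\le\theta$. Let $f$ vanish on the dead tips, and let $c_{xy}$ denote the edge weights. Every vertex $v$ is joined to a dead tip by a path within two legs. The reciprocal weights along this path sum to at most $2$. By the Cauchy–Schwarz inequality,
$$f(v)^2\le2\sum_{\text{edges }xy}c_{xy}(f(x)-f(y))^2=4V\big(\langle f,f\rangle-\langle f,\Gamma f\rangle\big).$$
Averaging over $v$ gives $\langle f,\Gamma f\rangle\le\theta\langle f,f\rangle$. Applying this to $|f|$ gives
$$|\langle f,\Gamma f\rangle|\le\langle|f|,\Gamma|f|\rangle\le\theta\langle f,f\rangle,$$
which proves the claim.

Since $|T_k|\le1$ on $[-1,1]$, the absolute value of (3) is at most $1/T_k(1/\theta)$. Let $y=1/\sqrt{2V}$. Then $\cosh y\le e^{y^2/2}\le1/\theta$, and therefore
$$T_k(1/\theta)\ge\cosh(ky)\ge\tfrac12e^{k/\sqrt{2V}}.$$

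It remains to bound $V$. A stage with $d_j\ge u$ has a leg of length at most $2d_j/u$. The other stages form at most $W/u$ completed blocks, each with a leg of length at most $2$, and at most one leftover block with a leg of length $1$. So
$$\frac V{k^2}\le\frac{4\|d\|_2^2}{h^2}+\frac{4W}{kh}+\frac1{k^2}\le\frac{5D}h,$$
where the last step uses $\|d\|_2\le h\le W$. Thus $k/\sqrt{2V}\ge\sqrt{h/(10D)}$. □

The bias is summable over the doubling budgets, and this gives the regret bound.

**Theorem 2.** *Let $W\ge K^4$. On every instance, the regret of* `FunWalk` *is*
$$R(n)=O\Big(\sqrt{Kn}+\|d\|_2+\frac W{\log W}\Big).$$

*Proof.* Our parameters satisfy $k=\Theta(\log W)$, $4^k\le16W^{1/4}$, and $N\le k$. We treat the three phases in turn.

The first phase lasts $n_0=O(W^{11/12}\log W)=O(W/\log W)$ rounds.

In the second phase, Lemma 1 shows that $J_r$ is known whenever it is needed. Let
$$\eta=\sqrt{2\log(2K)/m}=O\big(W^{-1/3}\sqrt{\log W}\big).$$
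Consider $K$ averages, each of $m$ independent variables in $[-c,c]$. By Hoeffding's lemma, their largest deviation from their means has expectation at most $c\eta$. Since $\Delta_{J_r}\le2\max_i|\hat\mu_{i,r}-\mu_i|$, Lemma 1 gives
$$\mathbb E[\Delta_{J_r}]\le4e^{-\sqrt{2^r/10}}+2\cdot4^k\eta\quad(r<N),\qquad\mathbb E[\Delta_{J_N}]\le2\eta. \tag{4}$$
At most $D$ rounds of this phase precede the first estimate. After that, only levels $r<N$ are used, and level $r$ is used in at most $h_r+1\le2^{r+1}D$ rounds. So the phase costs at most
$$D+8D\sum_{r\ge0}2^re^{-\sqrt{2^r/10}}+2\cdot4^k\eta W=O\big(D+W^{11/12}\sqrt{\log W}\big)=O(D).$$

For the third phase, draw in advance an i.i.d. sequence of outcomes for the refill pulls of each arm. `MOSS` reads these sequences in order, so its requests form an initial segment of an undelayed $n$-round run. Let $N_i$ be the number of requests for arm $i$ in that full run.

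The refill of size $2^e$ is triggered by request number $2^e$ for that arm. Thus arm $i$ has at most $2N_i$ refill pulls, and all refill pulls together cost at most $98\sqrt{Kn}$.

There are at most $K(1+\log_2n)$ refills. By (4), the waits after them cost at most
$$2\eta WK(1+\log_2n)=O\big(W^{11/12}\sqrt{\log W}\,\log(2n)\big).$$
This is $O(W/\log W)$ if $n\le W^2$, and $O(\sqrt n)$ otherwise. Adding the three phases proves the theorem. □

### 4.2 Lower Bound

The *$h$-view* of a user is the list of values $Y(S)$ over the prefixes with $d(S)\le h$. For two arm distributions $P^+$ and $P^-$, let $\mathrm{TV}_h$ and $\mathrm{KL}_h$ be the total variation distance and the KL divergence between the laws of their $h$-views. Each is maximized over the orders available to the agent.

**Lemma 3.** *Let $P^+(\mathbf 1)-P^-(\mathbf 1)=\Delta>0$, $h>0$, and $n_1=\min\{n,\lceil h\rceil\}$. For every agent, there is an instance with one arm $P^+$ and all other arms $P^-$ on which*
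$$R(n)\ge\Delta n_1\Big(1-\frac1K-\varepsilon\Big),\qquad\varepsilon=\min\Big\{n_1\mathrm{TV}_h,\sqrt{n_1\mathrm{KL}_h/2}\Big\}.$$

*Proof.* The first $n_1$ decisions use only $h$-views. We may reveal each view immediately, since the agent can withhold it from itself. When all arms are $P^-$, some arm $i$ is pulled at most $n_1/K$ times in expectation in these rounds.

Replace that arm by $P^+$. The law of the history changes by at most $\varepsilon$ in total variation. The first bound in $\varepsilon$ follows by coupling the views round by round. The second follows from the chain rule and Pinsker's inequality. So arm $i$ is now pulled at most $n_1(1/K+\varepsilon)$ times in expectation, and every other pull costs $\Delta$. □

The next construction is due to Bogdanov, Mande, Thaler, and Williamson [4]. We include its short proof.

**Lemma 4** ([4]). *There are distributions $P^\pm$ on $\{0,1\}^L$ with $P^+(\mathbf 1)-P^-(\mathbf 1)\ge3/16$ whose marginals agree on every set $S$ with $d(S)\le\|d\|_2/2$. They are exchangeable if all $d_j$ are equal.*

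*Proof.* Let $h=\|d\|_2/2$, $\mathcal H=\{S:d(S)<(W-h)/2\}$, and $\chi_S(z)=\prod_{j\in S}(2z_j-1)$. Define
$$\phi=\frac{\chi_{[L]}}{2^{L-1}|\mathcal H|}\Big(\sum_{S\in\mathcal H}\chi_S\Big)^2.$$
Parseval's identity gives $\sum_z|\phi(z)|=2$. Every character $\chi_A$ in the expansion of $\phi$ has $d(A)>h$. So the positive and negative parts of $\phi$ are distributions with the required marginals.

For independent uniform signs $\xi_j$, we have
$$\phi(\mathbf 1)=2^{1-L}|\mathcal H|=\mathbb P\Big(\Big|\sum_jd_j\xi_j\Big|>h\Big).$$
The sum has second moment $\|d\|_2^2$ and fourth moment at most $3\|d\|_2^4$. The Paley–Zygmund inequality gives $\phi(\mathbf 1)\ge3/16$. Finally, $\phi$ is symmetric when the durations are equal. □

**Theorem 5.** *For every $n$, every $K\ge2$, and every $d$ with $W\ge2$,*
$$R^*(n)=\Omega\Big(\min\Big\{n,\ \sqrt{Kn}+\|d\|_2+\frac W{\log W}\Big\}\Big).$$

*Proof.* It suffices to prove the bound for each of the three summands separately.

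First, let all stages of a user have the same outcome. This is a Bernoulli bandit, whose minimax regret is $\Omega(\min\{n,\sqrt{Kn}\})$ even without delay [3].

Second, the pair in Lemma 4 has $\mathrm{TV}_h=0$ at $h=\|d\|_2/2$. Lemma 3 gives $R^*(n)\ge\frac3{32}\min\{n,\|d\|_2/2\}$.

Third, we hide a smaller funnel inside the given one. Let $b=\lceil\log(4W)\rceil$. Apply Lemma 4 to $4b^2$ *virtual checks* of unit duration. We get two laws whose marginals agree on any $b$ checks. To generate a user, draw the outcomes of the checks from one of these laws. Assign each check independently to stage $j$ with probability $d_j/W$. A stage passes if all of its checks pass. The resulting arm distributions have a conversion gap of at least $3/16$.

Let $h=W/(32b)$ and fix an order. Each check falls in the longest prefix of duration at most $h$ with probability at most $1/(32b)$. Given any assignment that puts at most $b$ checks there, the two $h$-views have the same law. Therefore
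$$\mathrm{TV}_h\le\binom{4b^2}b(32b)^{-b}\le(e/8)^b\le e^{-b}\le\frac1{4W}.$$
Since $n_1\le W$, Lemma 3 gives $R^*(n)\ge\frac3{64}\min\{n,W/(32b)\}$. □

The two theorems also apply to some funnels that cannot be reordered.

**Corollary 6.** *Let the order be fixed, let $d_j=w$ for all $j$, and let $wL\ge K^4$. The minimax regret over exchangeable distributions $P_1,\dots,P_K$ is*
$$\Theta\Big(\min\Big\{n,\ \sqrt{Kn}+w\sqrt L+\frac{wL}{\log(wL)}\Big\}\Big).$$

*Proof.* Run `FunWalk`, giving it $Y_t(\{1,\dots,|S|\})$ in place of $Y_t(S)$ for each prefix $S$ of its chosen order. The feedback has the same timing and, by exchangeability, the same joint law. So Theorem 2 applies, as does the trivial bound $R(n)\le n$. For equal durations, all instances in the proof of Theorem 5 are exchangeable. □

### 4.3 Discussion

- With one fixed order and unrestricted distributions, the full delay must be paid. Let all stages but the last always pass. Let the last pass with probability $\Delta$ under $P^+$ and never under $P^-$. Lemma 3 with $h=W-1/2$ gives
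$$R(n)\ge(1-1/K)\,\Delta\min\{n,W\}. \tag{5}$$
- We have $\max_jd_j\le\|d\|_2\le\sqrt{W\max_jd_j}$. So reordering makes the delay term $o(W)$ exactly when the longest stage is $o(W)$.
- The term $\|d\|_2$ would remain even with unlimited data on short prefixes. The term $W/\log W$ arises because only one user arrives per round. As a result, splitting a funnel into more than $\log^2W$ equal stages does not improve the rate.
- Corollary 6 covers the weekly activity example of [17] when each user has a hidden activity rate, drawn from any distribution, and the weeks are independent given that rate.

### 4.4 FunShuffle Analysis

By (2), we need to know how well a generating function on $[1-s,1]$ determines its value at $0$. This is governed by
$$\beta(s)=\arcsin\frac s{2-s},$$
which increases from $0$ to $\pi/2$ on $[0,1]$. The next two lemmas adapt complex-analytic arguments from [6, 14, 16].

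**Lemma 7.** *Let $0<s<1$. If $G,\tilde G\in\mathcal G$ differ by at most $2\delta$ on $[1-s,1]$, then $|G(0)-\tilde G(0)|\le2\delta^{2\beta(s)/\pi}$.*

*Proof.* Let $\kappa=s/(2-s)$ and $z(v)=(\cos v-\kappa)/(\cos v+\kappa)$. On the strip $0\le\operatorname{Re}v\le\pi/2$, we have $\operatorname{Re}\cos v\ge0$ and hence $|z(v)|\le1$. So $(G-\tilde G)(z(v))$ is analytic and bounded by $2$ there.

On the line $\operatorname{Re}v=0$, we have $\cos v\ge1$ and $z(v)\in[1-s,1)$, so the bound improves to $2\delta$. Apply Hadamard's three-lines theorem at $v=\pi/2-\beta(s)$, where $z(v)=0$. □

**Lemma 8.** *Fix $0<s<s'<1$. For all sufficiently small $\Delta>0$, there is a real power series $F(z)=\sum_{b\ge0}f_bz^b$ with $\sum_b|f_b|\le1$, $F(1)=0$, $F(0)=\Delta$, and*
$$\max_{[1-s,1]}\big(|F|+|F'|\big)=O\big(\Delta^{\pi/(2\beta(s'))}\log(1/\Delta)\big).$$
*The implied constant depends only on $s$ and $s'$.*

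*Proof.* Write $\beta=\beta(s')$ and $\kappa=\sin\beta$. Fix $\rho<1$ with $\rho(1-s)>1-s'$. Define $\lambda$ by $4\Delta e^{\lambda\beta}=1-\rho$, so that $\lambda\ge1$ for small $\Delta$. On the open unit disc, let
$$\zeta(z)=\kappa\frac{1+z}{1-z},\qquad\Phi(z)=\cosh\big(\lambda\arccos\zeta(z)\big).$$

We check that $\Phi$ is analytic. The values of $\zeta$ lie in the right half-plane. The cosine maps the strip $|\operatorname{Re}v|<\pi/2$ onto that half-plane and identifies only $v$ with $-v$. Since $\cosh(\lambda v)$ is even, $\Phi$ is well defined, and its singularity at $\zeta=1$ is removable. The function $\Phi$ is real on $(-1,1)$, and
$$|\Phi|\le e^{\lambda\pi/2},\qquad\Phi(0)\ge\tfrac12e^{\lambda(\pi/2-\beta)}.$$

Take $F(z)=\Delta(1-z)\Phi(\rho z)/\Phi(0)$. It has the required values at $0$ and $1$. Cauchy's estimates give
$$\sum_b|f_b|\le\frac{2\Delta}{\Phi(0)}\cdot\frac{e^{\lambda\pi/2}}{1-\rho}\le\frac{4\Delta e^{\lambda\beta}}{1-\rho}=1.$$

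For $z\in[1-s,1]$, the value $\zeta(\rho z)$ lies in a fixed compact subset of $(1,\infty)$. There $\Phi(\rho z)=\cos(\lambda\operatorname{arccosh}\zeta(\rho z))$, which is bounded by $1$ and has derivative $O(\lambda)$. The claim follows because $\lambda=O(\log(1/\Delta))$ and
$$\Delta/\Phi(0)\le e^{-\lambda\pi/2}=O\big(\Delta^{\pi/(2\beta)}\big).\qquad\square$$

Let $R^*_\Delta(n)$ be the minimax regret over instances whose gaps are all at most $\Delta$. With a fixed order, its value at $n=W$ would be exactly $(1-1/K)\Delta W$. The lower bound is (5), and uniform play attains it.

**Theorem 9.** *Fix $K\ge2$ and $a\in(0,1/2)$. Consider any sequence of funnels with $W\to\infty$ and $\|d\|_2=o(W/\sqrt{\log W})$. For $\Delta=W^{-a}$,*
$$\frac{R^*_\Delta(W)}{(1-1/K)\,\Delta W}\ \longrightarrow\ \tau(a):=\frac{2\sin(\pi a)}{1+\sin(\pi a)}.$$
*`FunShuffle` attains this limit without knowing $a$.*

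*Proof.* Note that $\beta(\tau(a))=\pi a$.

We start with the upper bound. Fix $\tau(a)<s<s'<1$. Let $E$ be the event that

- $\sup_p|\hat g_i(p)-G_i(1-p)|\le\delta$ for all arms $i$, and
- $d(S_t(s))\le s'W$ for all $t\le Km$.

The function $\hat g_i$ is the empirical survival function of the smallest key of a failing stage, taken to be $2$ if no stage fails. The Dvoretzky–Kiefer–Wolfowitz inequality [13] bounds the probability of a uniform deviation above $\delta$ by $2e^{-2m\delta^2}$. Hoeffding's inequality applies to $d(S_t(s))$, whose mean is $sW$. Together they give
$$\mathbb P(\bar E)\le2KW^{-2}+Km\exp\big(-2(s'-s)^2W^2/\|d\|_2^2\big)=o(1).$$

Condition on the keys and outcomes of the first $Km$ users, and suppose that $E$ holds. Then $\mu_i\in C_{i,t}$ for all $i$ and $t>Km$, so an optimal arm is always plausible. Each such round costs at most $(1-1/K)\Delta$ in expectation.

Once $t>Km+s'W$, every $p\le s$ is ready. By Lemma 7, every interval then has length at most
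$$2\delta^{2\beta(s)/\pi}=W^{-\beta(s)/\pi+o(1)}=o(\Delta).$$
The gap of a plausible arm is at most twice this. The first $Km=o(W)$ rounds and the event $\bar E$ together cost $o(\Delta W)$. Hence, uniformly over instances,
$$R(W)\le(1-1/K)s'\Delta W+o(\Delta W).$$
Now let $s'$ decrease to $\tau(a)$.

For the lower bound, fix $0<s<s'<\tau(a)$ and take $F$ from Lemma 8. Since $\beta(s')<\pi a$, both $F$ and $F'$ are $o(W^{-1/2})$ uniformly on $[1-s,1]$.

The positive and negative parts of $(f_b)$ have equal mass, which is at most $1/2$. Complete each to a distribution by adding mass at $b=1$. Call the results $Q^\pm$ and their generating functions $G^\pm$. Then $G^+-G^-=F$ and $Q^-(1)\ge1/2$.

To generate a user from $P^\pm$, draw a number of *defects* from $Q^\pm$. Assign each defect independently to stage $j$ with probability $d_j/W$. A stage fails if it receives a defect. The conversion gap is $F(0)=\Delta$.

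Fix an order and lay the stages along $[0,1]$ in that order, with lengths $d_j/W$. We may regard the defects as independent uniform points. The $sW$-view is a function of the position of the first defect, censored at $s$. This variable has density $(G^\pm)'(1-p)$ for $p\in[0,s]$, and it is censored with probability $G^\pm(1-s)$. Under $P^-$, these quantities are at least $1/2$ and $(1-s)/2$, respectively. By data processing and $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}_{sW}\le2\int_0^sF'(1-p)^2\,dp+\frac{2F(1-s)^2}{1-s}=o(1/W).$$
Lemma 3 gives $R^*_\Delta(W)\ge(1-1/K-o(1))s\Delta W$. Now let $s$ increase to $\tau(a)$. □

## 5 RELATED WORK

Delay enters the regret of stochastic bandits additively [10], and the last phase of `FunWalk` is a doubling version of the queue reduction in that paper. Sharper bounds in terms of delay quantiles appear in [11]. Intermediate feedback has been exploited through optimism [17], through states that mediate the loss [7], and through a Bayesian model of user trajectories [20]. In these works, the agent does not choose what is revealed first. By (5), no fixed-order algorithm has a sublinear worst-case delay term on general funnels. Test orders are learned in series testing [8], where the goal is to reduce testing cost for independent components.

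Our closest mathematical precedent is approximate inclusion–exclusion [12], together with the $\sqrt L$ approximate degree of AND [15]. With weights, the degree is $\Theta(\|d\|_2)$. The upper bound comes from variable-time quantum search [1], and Lemma 4 is the witness of [4]. For equal weights, the trade-off between degree and coefficient size is studied in [4, 5, 18]. Our virtual checks are in the spirit of the approximate indistinguishability bounds of [5]. The probe borrows the quadratic speedup of hitting times [19], and the replacement of a slow step by a long path [9], from quantum walks. Lemma 1 supplies the combination that a funnel needs. It handles unequal durations and bounds the range of the estimator without a logarithmic loss, and it uses only the prefix conjunctions of a single user.

Lossy population recovery [14, 16] estimates $P(\mathbf 1)$ from randomly revealed coordinates. We take the use of generating functions and the three-lines theorem from that work. There, all revealed coordinates are seen, which controls the generating function on a disc. A funnel stops at the first failure, which controls it only on a segment and changes the exponent. An arcsine exponent for extrapolating completely monotone functions from a segment was proved in [6], and the function $\Phi$ in Lemma 8 is modeled on the eigenfunction asymptotics there. We know of no earlier work that determines the cost of delay under a choice of stage order, or under exchangeable stages.

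## 6 EXAMPLES

We illustrate the results with two calculations. We report no simulations.

*Misleading early stages:* Take $L$ stages of equal length and two arms. Under arm 1, a user passes all stages or fails all stages, each with probability $1/2$. Under arm 2, a user fails exactly one stage, chosen uniformly. Arm 2 never converts, but its survival probability after $j$ stages is $1-j/L$. This drops below $\mu_1=1/2$ only when $j>L/2$. So the delay term in the bound for `FunUCB` [17, Theorem 2] is at least $W/4$ in every order. Both arms are exchangeable, and Corollary 6 gives a delay term of $O(W/\sqrt L+W/\log W)$ with no reordering.

*Scaling with the gap:* For equal stages, Theorem 9 applies when $L/\log W\to\infty$. The limiting fraction of the fixed-order regret that remains is as follows.

| Gap bound $\Delta$ | $W^{-1/20}$ | $W^{-1/10}$ | $W^{-1/6}$ | $W^{-1/4}$ | $W^{-1/3}$ |
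|---|---|---|---|---|---|
| Fraction $\tau(a)$ | 0.27 | 0.47 | 0.67 | 0.83 | 0.93 |

The benefit vanishes as the gap approaches $W^{-1/2}$, the resolution that $W$ fully observed users would provide.

## 7 CONCLUSIONS AND OPEN PROBLEMS

Choosing the order of the stages lowers the minimax cost of delay from $W$ to $\|d\|_2+W/\log W$, and no agent can improve on this rate. The gain requires no model of how the stages depend on one another.

Our constants are not optimized, and the lower-order terms in the proof of Theorem 2 are negligible only for very large $W$. A practical algorithm with the same rate would be useful. The upper bound also assumes $K\le W^{1/4}$, and the exact rate for more arms is open. Finally, conversion may require only some of the stages. For which conversion rules does reordering make the cost of delay sublinear?
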